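# Understanding and Improving Feature Separation by Self-Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Rich feature learning methods such as Bonsai and FeAT prepare a model for out-of-distribution (OOD) training by retraining it on its own mistakes. The successive predictors are meant to separate the invariant and spurious features that empirical risk minimization (ERM) merges into one logit. We determine exactly when this is possible at the population level, for conditionally independent features and for all procedures that reweight the data using labels and earlier outputs.

The answer is *not monotone in model capacity*. Unrestricted predictors separate the features if and only if the ERM logit already determines both of their log-likelihood ratios. Additive predictors separate them if and only if the two ratios have different laws. Linear predictors separate them if and only if their reachable parts have no *common factor*, meaning an independent component shared up to a linear map and a convolution power. We also prove that FeAT can stop short of the linear limit, and we give an algorithm that attains it with the fewest possible predictors.

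## 1 Introduction

A model trained by ERM usually relies on both invariant and spurious features. Chen et al. [1] proved this for a two-bit data model, and found that OOD objectives mainly select among features learned in pre-training. They therefore proposed Feature Augmented Training (FeAT). Like Bonsai [2], it repeatedly fits a new head to the examples that earlier heads misclassified.

However, relying on two features is different from separating them. If pre-training supplies only their sum, a later classifier cannot keep one and drop the other. Moreover, every error set is computed from the labels and the model's own outputs, so it is unclear where additional information could come from. This leads to the following question:

> *Which features can be separated by retraining a model on data reweighted by its own predictions?*

We answer it with a necessary and sufficient condition for each of three model classes. Table 1 shows the consequences in four simple models.

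**Table 1: Can self-reweighting recover the optimal invariant predictor?**

| Invariant and spurious features | Linear | Additive | Unrestricted |
|---|---|---|---|
| Two bits of unequal strength | yes | yes | yes |
| One bit and one Gaussian | yes | yes | **no** |
| Two Gaussians of unequal strength | **no** | yes | **no** |
| Two bits of equal strength | **no** | **no** | **no** |

First, an unrestricted model only ever learns functions of its ERM logit (Theorem 4.1). An additive model does much better. Four rounds suffice unless the two features carry identically distributed evidence, in which case no number of rounds does (Theorem 4.3).

Our main result concerns linear predictors, the class in the ERM theorem of [1]. We identify the subspace that reweighting can reach (Theorem 4.4). We then prove that it contains the invariant predictor exactly when the reachable parts of the two feature blocks have no common factor (Theorem 4.6). The blocks may have any dimension and any internal dependence, and the linear model may be misspecified.

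FeAT itself attains the linear limit in the first two rows of Table 1, but it can miss the limit with four bits (Theorem 4.8). To close this gap, we give an algorithm that reweights by a random head. With probability one, it adds a new reachable direction in every round until none is left (Theorem 5.1).

## 2 Related Work

**On Learning from Mistakes.** JTT [3], Bonsai [2] and FeAT [1] train on error sets. The analysis of Bonsai shows that a decrease of the robust risk certifies a new useful feature. It does not say when such a decrease occurs or which features result. Bao et al. [4] prove that a spurious correlation can change sign on an error set, using classifiers trained on separate environments. Creager et al. [5] analyze environment inference from a purely spurious reference model. Here the first model uses both features, and environment labels are not used.

**Limits of Reweighting.** Hu et al. [6] and Zhai et al. [7] give settings where robust or reweighted training returns the ERM solution. In our setting the heads can differ from ERM, and we characterize what they provide jointly. Lin et al. [8] show that pooled data cannot reveal *which* feature is invariant. We ask whether pre-training can make that feature available, and leave its selection to the OOD stage.

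**Linear Regression and Independent Components.** The Jensen argument in Lemma 3.3 goes back to Rao–Blackwell, and its use under a linear conditional mean to Li and Duan [9]. For independent $X$ and $Z$, linearity of $\mathbb E[X\mid X+Z]$ is classically tied to their characteristic functions being powers of one another; see [10] and, including a vector version, [11]. Those results examine a prescribed observation. Theorem 4.6 classifies the subspace generated by an adaptive procedure. Its proof uses the pattern of Goursat's lemma together with Hessians of the cumulant generating function, a tool from source separation [12].

## 3 Preliminaries and Problem Definition

**Notations.** Let $\ell(t)=\log(1+e^{-t})$ and $L(f)=\mathbb E\,\ell(yf(x))$. Functions that agree almost surely are identified. A *bit of strength* $a>0$ is a feature $y\epsilon$, where $\epsilon\in\{\pm1\}$ is independent of $y$ and $\Pr(\epsilon=1)/\Pr(\epsilon=-1)=e^a$.

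**Definition 3.1.** The label $y$ is uniform on $\{\pm1\}$, and the input $x=(x_1,x_2)$ consists of two random vectors. In every environment they are independent given $y$, and the law of $x_1$ given $y$ is the same. We call $x_1$ invariant and $x_2$ spurious.

The blocks remain conditionally independent under the pooled training law $P$. Expectations refer to $P$ unless marked otherwise.

**Linear predictors.** The class is $\mathcal F_{\rm lin}=\{x\mapsto w^\top x\}$. Put $z=(z_1,z_2)=yx$. For this class we assume that $z$ is independent of $y$, and that
$$\mathbb E e^{w^\top z}<\infty,\qquad P(w^\top z<0)>0\qquad\text{for all }w\neq0.$$
This covers the data model and linear-activation CNN of [1], with the noise coordinates placed in $x_2$.

**Additive and unrestricted predictors.** For these classes we assume instead that the laws $P_i^+$ and $P_i^-$ of $x_i$ given $y=\pm1$ have the same null sets, and that $P_1^+\ne P_1^-$. Define
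$$\lambda_i=\log\frac{dP_i^+}{dP_i^-},\qquad \lambda=\lambda_1+\lambda_2 .$$
Let $Q_i$ be the probability measure proportional to $\sqrt{P_i^+P_i^-}$, and let $Q=Q_1\otimes Q_2$. Then
$$dP_i^{y}=\kappa_i e^{y\lambda_i/2}\,dQ_i \tag{1}$$
for a constant $\kappa_i$ that does not depend on $y$. The classes are
$$\mathcal F_{\rm add}=\{g_1(x_1)+g_2(x_2):g_i\in L^2(Q_i)\},\qquad \mathcal F_{\rm all}=L^2(Q).$$
By (1), both contain $\lambda_1$ and $\lambda_2$. In both, ERM returns the Bayes logit $\lambda$.

**FeAT objective.** Let $D_0$ be the whole sample space and $D_k=\{yf_k(x)\le0\}$. We take retention to be exact, so earlier heads keep their outputs. Round $k$ of FeAT then solves
$$f_k\in\arg\min_{f\in\mathcal F}\ \max_{0\le i<k}\ \mathbb E[\ell(yf(x))\mid D_i], \tag{2}$$
with ties broken by $L$. It *halts* when the optimal value is $\log2$, the loss of the zero predictor. We study a much larger family of procedures.

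**Definition 3.2.** A sequence of heads $f_1,f_2,\ldots\in\mathcal F$ with $L(f_k)<\infty$ is *self-reweighting* if, for each $k$, there is a family of risks $R(f)=\mathbb E[G\,\rho(yf(x))]$ such that:

- each $G\ge0$ is a measurable function of $(y,f_1(x),\ldots,f_{k-1}(x))$, and each $\rho:\mathbb R\to[0,\infty)$ is convex;
- no $f\in\mathcal F$ has both $L(f)<L(f_k)$ and $R(f)\le R(f_k)$ for all $R$ in the family.

A function is *reachable* if it lies in the span of the heads of some such sequence.

The definition allows a round to minimize any nondecreasing function of such risks, provided the minimizer is unique or ties are broken by $L$. It thus includes (2) and the population versions of iFeAT [1], Bonsai's discovery rounds and JTT.

**OOD target.** The *optimal invariant predictor* $f_{\rm inv}$ minimizes $L$ among the members of $\mathcal F$ that depend only on $x_1$. In the two nonlinear classes, $f_{\rm inv}=\lambda_1$. When it lies in the span of the heads, a linear classifier on the frozen features can represent it.

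The negative results below all use the following lemma, so they also hold for nonlinear read-outs of the heads.

**Lemma 3.3.** *Let $\mathcal S\subseteq\mathcal F$ be a subspace, and let $\mathcal G$ be a $\sigma$-field for which $y$ and all members of $\mathcal S$ are measurable. Suppose that every $f\in\mathcal F$ satisfies $\mathbb E[|f|\mid\mathcal G]<\infty$ almost surely and $\mathbb E[f\mid\mathcal G]\in\mathcal S$. Then the heads of any self-reweighting sequence lie in $\mathcal S$. So does every member of $\mathcal F$ that is a measurable function of them.*

## 4 Theoretical Understanding of Feature Separation

All proofs are given in Appendix B.

### 4.1 Unrestricted Predictors

**Theorem 4.1.** *In $\mathcal F_{\rm all}$, every reachable function is a function of the ERM logit $\lambda$. The predictor $f_{\rm inv}$ is reachable if and only if $\lambda_1$ is a function of $\lambda$. In that case two rounds suffice.*

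For two bits of strengths $a\ne b$, the logit takes four distinct values $\pm a\pm b$ and so determines both bits. With a Gaussian spurious feature this fails, and all robustness is lost.

**Corollary 4.2.** *Let $x_1$ be a bit, and let $x_2\mid y\sim\mathcal N(y\mu,1)$ under $P$, with $\mu\ne0$. Consider any classifier built from self-reweighting heads in $\mathcal F_{\rm all}$. For every $\Delta>0$, its accuracy is at most*
$$\frac12+\frac{\mathbb E|\lambda|}{4|\mu|\Delta}$$
*in some test environment where $\mu$ is replaced by $\mu+t$ with $|t|\le\Delta$.*

### 4.2 Additive Predictors

An additive model cannot fit a general function of $\lambda$. Its best approximation depends on $\lambda_1$ and $\lambda_2$ separately, and can therefore reveal them.

**Theorem 4.3.** *In $\mathcal F_{\rm add}$, the predictor $f_{\rm inv}$ is reachable if and only if $\lambda_1$ and $\lambda_2$ have different laws given $y=1$. In that case four rounds suffice.*

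### 4.3 Linear Predictors

We identify a linear predictor with its margin $h=w^\top z$, and write $h_{\rm inv}$ for the margin of $f_{\rm inv}$. The margins form a space $\mathcal H=\mathcal H_1\oplus\mathcal H_2$, where $\mathcal H_i$ uses only $z_i$. No nonzero margin is constant, so covariance is an inner product on $\mathcal H$. Gradients and orthogonality refer to it. Define
$$\Psi(h)=\log\mathbb E e^h .$$
A subspace $V$ is *$\Psi$-closed* if $\nabla\Psi(V)\subseteq V$. Intersections preserve this property, so there is a smallest $\Psi$-closed subspace $\mathcal R$.

**Theorem 4.4.** *The reachable margins in $\mathcal F_{\rm lin}$ are exactly the elements of $\mathcal R$.*

Let $\mathcal R_i\subseteq\mathcal H_i$ be the reachable space when block $i$ is the entire input. We now describe what is lost by training on both blocks together.

**Definition 4.5.** A nonzero subspace $A\subseteq U$ is a *factor* of $U$ if $U=A\oplus A'$ with $A$ and $A'$ independent, where $A'=0$ is allowed. Subspaces $A$ and $B$ are *similar* if there are a linear bijection $T:A\to B$ and $t>0$ such that
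$$\Psi(Ta)=t\,\Psi(a)\qquad\text{for all }a\in A.$$
Two spaces have a *common factor* if a factor of one is similar to a factor of the other.

For integer $t$, similarity says that $B$ is distributed, in suitable coordinates, as a sum of $t$ independent copies of $A$.

**Theorem 4.6.** *There are decompositions into mutually independent subspaces*
$$\mathcal R_1=V_1\oplus A_1\oplus\cdots\oplus A_m,\qquad \mathcal R_2=V_2\oplus B_1\oplus\cdots\oplus B_m,$$
*with $m\ge0$, and similarities $T_j:A_j\to B_j$ between nonzero spaces, such that*
$$\mathcal R=V_1\oplus V_2\oplus\bigoplus_{j=1}^m\{a+T_ja:a\in A_j\}. \tag{3}$$
*Moreover, the following are equivalent:*

1. *$f_{\rm inv}$ is reachable;*
2. *$\mathcal R=\mathcal R_1\oplus\mathcal R_2$;*
3. *$\mathcal R_1$ and $\mathcal R_2$ have no common factor.*

Thus separation can fail in only one way. An invariant factor becomes tied to a similar spurious factor, and every later head uses the two in the same proportion. For independent scalar features the description is explicit.

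**Corollary 4.7.** *Suppose the coordinates of $z$ are independent, and group those with nonzero mean into similarity classes. Then $\mathcal R$ has a basis with one vector per class, supported exactly on that class. All Gaussian coordinates with nonzero mean form one class. Two bits are in the same class if and only if their strengths are equal.*

In particular, reweighting separates any number of independent bits of distinct strengths and never picks up independent centered noise. It extracts only one direction from any number of Gaussian features.

### 4.4 Limitations of Error Sets

How much of $\mathcal R$ does the particular objective (2) find?

**Theorem 4.8.** *Run FeAT in $\mathcal F_{\rm lin}$, with $x_1$ a bit of strength $a$. Independent centered Gaussian coordinates may be appended to $x_2$ in each case.*

1. *If $x_2$ is a bit of strength $b\ne a$, or $z_2$ is a Gaussian vector with nonzero mean, then the first two heads span $\mathcal R$, which contains $h_{\rm inv}$.*
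2. *In the Gaussian case, write the ERM margin as $u+v$ with $u\in\mathcal H_1$ and $v\in\mathcal H_2$. The second margin is $c_uu+c_vv$ with $c_v>\max(c_u,0)$.*
3. *If $x_2$ consists of three conditionally independent bits of strength $b$, and $\sinh(a-b)=2\sinh b$, then $f_{\rm inv}$ is reachable but FeAT halts in round two with only the ERM head.*

Part 2 shows that an error set need not direct the model to the feature that ERM neglected. The second head shifts toward the Gaussian feature *at all feature strengths*, even when that feature is spurious and already dominant. The invariant predictor is recovered only by subtracting one head from another.

## 5 Random-Head Reweighting

FeAT tests one new weighting per round, and Theorem 4.8(3) shows that this weighting can be uninformative. A continuously distributed weighting avoids such coincidences.

**Algorithm 1.** For $k=1,2,\ldots$:

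1. Draw independent $g_1,\ldots,g_{k-1}\sim\mathcal N(0,1)$ and set $\tilde f=\sum_{i<k}g_if_i$.
2. Compute $f_k=\arg\min_{f\in\mathcal F_{\rm lin}}\mathbb E\big[e^{-y\tilde f(x)}(1-yf(x))^2\big]$.
3. If $f_k\in\operatorname{span}(f_1,\ldots,f_{k-1})$, return $f_1,\ldots,f_{k-1}$.

Each round is one weighted least-squares fit that emphasizes the mistakes of a random head. The algorithm uses neither environment labels nor the division into blocks.

**Theorem 5.1.** *Let $r=\dim\mathcal R$. With probability one, Algorithm 1 returns exactly $r$ heads, whose margins form a basis of $\mathcal R$. If its first $r$ rounds are run with the same draws on $n$ i.i.d. samples, their weight vectors are within $O_P(n^{-1/2})$ of the population ones.*

No self-reweighting sequence spans a larger space, and none spans this one with fewer heads.

## 6 Case Study

**The four basic models.** The linear column of Table 1 follows from Corollary 4.7, and the additive column from Theorem 4.3. For the last column, the sum $\lambda$ determines $\lambda_1$ only in the first row. In each row all three classes have the *same* ERM solution, so the differences come entirely from retraining.

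**General spurious blocks.** Pooling environments usually makes the spurious coordinates dependent and the linear model misspecified. Theorem 4.6 still applies.

**Corollary 6.1.** *If $x_1$ is a bit and $z_2$ has a density, then $f_{\rm inv}$ is reachable in $\mathcal F_{\rm lin}$.*

**Corollary 6.2.** *Let $z_1$ be Gaussian with nonzero mean, and let $z_2\sim\mathcal N(\mu_e,\Sigma)$ in training environment $e=1,\ldots,E$, with $\Sigma\succ0$. Then $f_{\rm inv}$ is reachable in $\mathcal F_{\rm lin}$ if and only if the affine hull of $\mu_1,\ldots,\mu_E$ contains $0$.*

For means in general position, the condition is $E>\dim x_2$. Rosenfeld et al. [13] found the same threshold for linear invariant risk minimization. Here it governs pre-training, which sees no environment labels.

## 7 Conclusions

We characterized when self-reweighting separates invariant and spurious features in three model classes. At the population optimum, any information beyond the ERM logit is due to a restriction on the model. For linear models, common factors are the only obstruction, and random-head reweighting recovers everything that can be reached.

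## References

[1] Y. Chen, W. Huang, K. Zhou, Y. Bian, B. Han, J. Cheng. Understanding and improving feature learning for out-of-distribution generalization. NeurIPS, 2023.

[2] J. Zhang, D. Lopez-Paz, L. Bottou. Rich feature construction for the optimization-generalization dilemma. ICML, 2022.

[3] E. Z. Liu et al. Just train twice: Improving group robustness without training group information. ICML, 2021.

[4] Y. Bao, S. Chang, R. Barzilay. Predict then interpolate: A simple algorithm to learn stable classifiers. ICML, 2021.

[5] E. Creager, J.-H. Jacobsen, R. Zemel. Environment inference for invariant learning. ICML, 2021.

[6] W. Hu, G. Niu, I. Sato, M. Sugiyama. Does distributionally robust supervised learning give robust classifiers? ICML, 2018.

[7] R. Zhai, C. Dan, Z. Kolter, P. Ravikumar. Understanding why generalized reweighting does not improve over ERM. ICLR, 2023.

[8] Y. Lin, S. Zhu, L. Tan, P. Cui. ZIN: When and how to learn invariance without environment partition? NeurIPS, 2022.

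[9] K.-C. Li, N. Duan. Regression analysis under link violation. Annals of Statistics, 1989.

[10] A. M. Kagan, Yu. V. Linnik, C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

[11] E. Akyol, K. Viswanatha, K. Rose. On conditions for linearity of optimal estimation. IEEE Transactions on Information Theory, 2012.

[12] A. Yeredor. Blind source separation via the second characteristic function. Signal Processing, 2000.

[13] E. Rosenfeld, P. Ravikumar, A. Risteski. The risks of invariant risk minimization. ICLR, 2021.

[14] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

## Appendix A Limitations and Future Directions

Our results concern the heads of unregularized population objectives with exact retention. Hidden layers of a trained network may hold more information than its heads, and early stopping or weight decay can change what is reachable. We report no experiments.

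The positive parts of Theorems 4.1 and 4.3 are existence statements, since their last weighting depends on the distribution. The constants in the sample bound of Theorem 5.1 also depend on the distribution. We leave open whether unmodified FeAT spans $\mathcal R$ for almost all strengths of three or more bits.

## Appendix B Proofs for Theoretical Results

### B.1 Proof for Lemma 3.3

Suppose $f_1,\ldots,f_{k-1}\in\mathcal S$, and put $\bar f=\mathbb E[f_k\mid\mathcal G]\in\mathcal S$. The label and all weights of round $k$ are $\mathcal G$-measurable. Conditional Jensen's inequality gives $R(\bar f)\le R(f_k)$ for every risk of that round. Since $\ell$ is strictly convex and $L(f_k)<\infty$, it also gives $L(\bar f)<L(f_k)$ unless $f_k=\bar f$. Hence $f_k\in\mathcal S$.

Finally, any $f\in\mathcal F$ that is a function of the heads equals $\mathbb E[f\mid\mathcal G]$, and so lies in $\mathcal S$. ∎

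### B.2 Proofs for Theorem 4.1 and Corollary 4.2

Let $\bar Q$ be the law under which $x\sim Q$ and $y$ is an independent uniform sign. By (1),
$$dP=\kappa_1\kappa_2\,e^{y\lambda/2}\,d\bar Q. \tag{4}$$
Therefore conditional expectations under $P$ and $\bar Q$ agree, given any $\sigma$-field containing $\sigma(y,\lambda)$.

*Theorem 4.1.* Take $\mathcal G=\sigma(y,\lambda)$. For $f\in L^2(Q)$ we have $\mathbb E[f\mid\mathcal G]=\mathbb E_Q[f\mid\lambda]$. Lemma 3.3 applies with $\mathcal S$ the functions of $\lambda$ in $L^2(Q)$. This proves the first claim and necessity.

For sufficiency we use a *cancellation round*, which is valid in both nonlinear classes. Suppose $\lambda_2$ is a function of the earlier heads. Then $G=e^{-y\lambda_2/2}$ is an allowed weight. By (4), $G\,dP$ is proportional to $e^{y\lambda_1/2}d\bar Q$, whose log-odds function is $\lambda_1$. The unique minimizer of $\mathbb E[G\ell(yf)]$ is therefore $\lambda_1$. If $\lambda_1$ is a function of $\lambda$, then so is $\lambda_2$, and this round can follow ERM directly. ∎

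*Corollary 4.2.* By Theorem 4.1 the classifier is $c(\lambda)$ for some $c:\mathbb R\to\{\pm1\}$. Let $\bar c(s)=(c(s)-c(-s))/2$. The training margin $m=y\lambda$ is independent of $y$. Since $\lambda_2=2\mu x_2$, the shift adds $2\mu t$ to this margin. The test accuracy is thus
$$\tfrac12+\tfrac12\,\mathbb E\,\bar c(m+2\mu t).$$
Put $S=2|\mu|\Delta$. As $\bar c$ is odd and bounded by one, $\big|\int_{-S}^S\bar c(m+s)\,ds\big|\le2|m|$. The average accuracy over $t\in[-\Delta,\Delta]$ is therefore at most $\frac12+\mathbb E|\lambda|/(2S)$. ∎

### B.3 Proof for Theorem 4.3

By (1), $\lambda_1$ and $\lambda_2$ have the same law given $y=1$ exactly when they have the same law under $Q$.

**Equal laws.** Let $\mathcal G$ be generated by $y$ and the unordered pair $\{\lambda_1,\lambda_2\}$. Let $\mathcal S$ consist of the functions $g(\lambda_1)+g(\lambda_2)$ in $\mathcal F_{\rm add}$.

Under $\bar Q$, conditioning $g_1(x_1)+g_2(x_2)$ on $(y,\lambda_1,\lambda_2)$ gives a function $\bar g_1(\lambda_1)+\bar g_2(\lambda_2)$. The two ratios are i.i.d., so conditioning further on $\mathcal G$ gives the element of $\mathcal S$ with $g=(\bar g_1+\bar g_2)/2$. Thus Lemma 3.3 applies.

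If $\lambda_1\in\mathcal S$, exchangeability gives $\lambda_1=\lambda_2$. Independence then makes $\lambda_1$ constant, contradicting $P_1^+\ne P_1^-$.

**Different laws.** Start with $f_1=\lambda$.

*Step 1: a family of available heads.* For $p=(s,\omega)\in\mathbb R^2$, put $g=\sin(s\lambda+\omega)$ and $G=e^{-y\lambda/2}(1+yg)\ge0$. By (4),
$$\mathbb E[G(1-yf)^2]=\kappa_1\kappa_2\,\mathbb E_Q[1+f^2-2gf].$$
The unique minimizer in $\mathcal F_{\rm add}$ is the orthogonal projection $\mathbb E_Q[g\mid x_1]+\mathbb E_Q[g\mid x_2]-\mathbb E_Qg$. With $\phi_j(s)=\mathbb E_Qe^{is\lambda_j}$, it equals $F_p(\lambda_1,\lambda_2)$, where
$$F_p(a,b)=\operatorname{Im}\Big[e^{i\omega}\big(\phi_2(s)e^{isa}+\phi_1(s)e^{isb}-\phi_1(s)\phi_2(s)\big)\Big].$$

*Step 2: a generic head separates two points with the same sum.* For $\delta\ne0$,
$$F_p(a+2\delta,b-2\delta)-F_p(a,b)=2\sin(s\delta)\operatorname{Re}\big[e^{i\omega}B(s)\big], \tag{5}$$
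where $B(s)=\phi_2(s)e^{is(a+\delta)}-\phi_1(s)e^{is(b-\delta)}$. By (1),
$$\mathbb E_Qe^{\lambda_j/2}=\mathbb E_Qe^{-\lambda_j/2}<\infty, \tag{6}$$
so $B$ is analytic on $\mathbb R$. If $B\equiv0$, then $\lambda_1$ has the $Q$-law of $\lambda_2+c$ for some constant $c$. Equation (6) forces $c=0$, which is excluded. Hence, for fixed $(a,b,\delta)$, the difference (5) is nonzero for almost every $p$.

*Step 3: two generic heads determine both ratios.* Fix $(a,b)$. Step 2 with $\delta=1$ shows that, for almost every $p$, (5) is a nonzero analytic function of $\delta$. It then has only countably many zeros. By Step 2 again, almost every $p'$ makes (5) nonzero at all of these zeros other than $\delta=0$. So for almost every $(p,p')$, no other point has the same image as $(a,b)$ under
$$\Phi_{p,p'}(a,b)=\big(a+b,\ F_p(a,b),\ F_{p'}(a,b)\big).$$

The set of $(a,b,p,p')$ where this fails is a projection of a $\sigma$-compact set, hence Borel. By Fubini's theorem, we can fix $(p,p')$ such that $\Phi_{p,p'}$ is injective on a Borel set containing $(\lambda_1,\lambda_2)$ almost surely. An injective Borel map has a Borel inverse on its image (Lusin–Souslin).

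Take $f_2=F_p(\lambda_1,\lambda_2)$ and $f_3=F_{p'}(\lambda_1,\lambda_2)$. Then $\lambda_2$ is a measurable function of $(f_1,f_2,f_3)$, and the cancellation round of B.2 gives $f_4=\lambda_1$. ∎

### B.4 Proofs for Theorems 4.4 and 5.1

**Lemma B.1.** *A subspace $V\subseteq\mathcal H$ is $\Psi$-closed if and only if it has a linear complement $C$ with $\mathbb E[ce^v]=0$ for all $c\in C$ and $v\in V$. In that case $\mathbb E[h\mid V]\in V$ for every $h\in\mathcal H$.*

*Proof.* We have $\langle\nabla\Psi(v),c\rangle=\mathbb E[ce^v]/\mathbb Ee^v$. Thus $V$ is $\Psi$-closed exactly when $C=V^\perp$ has the stated property.

Suppose some complement $C$ has it. Uniqueness of Laplace transforms of finite signed measures gives $\mathbb E[c\mid V]=0$ for $c\in C$. Hence $c$ is uncorrelated with $V$, so $C=V^\perp$. Also $\mathbb E[v+c\mid V]=v$ for $v\in V$. ∎

**Every reachable margin lies in $\mathcal R$.** Take $\mathcal G=\sigma(y,\mathcal R)$. A linear predictor is $yh$ for some $h\in\mathcal H$. Since $y$ is independent of $z$, Lemma B.1 gives
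$$\mathbb E[yh\mid\mathcal G]=y\,\mathbb E[h\mid\mathcal R]\in y\mathcal R.$$
Now apply Lemma 3.3 with $\mathcal S=y\mathcal R$.

**Algorithm 1 spans $\mathcal R$.** Here we identify margins with their weight vectors. Let $M(v)=\mathbb Ee^{v^\top z}$, with Euclidean gradient $M'$ and Hessian $M''\succ0$. The function $M$ is analytic and strictly convex. It tends to infinity along every ray, so it has compact sublevel sets and a unique minimizer $v^*$. Least squares with weight $e^{v^\top z}$ returns
$$J(v)=M''(v)^{-1}M'(v).$$

We claim that $J(V)\subseteq V$ implies that $V$ is $\Psi$-closed. Fix $v_0\in V$ and follow the Newton flow $\dot v_s=-J(v_s)$. It stays in $V$, and it exists for all $s\ge0$ because $M(v_s)$ is nonincreasing. Differentiating $M'(v_s)$ gives
$$M'(v_s)=e^{-s}M'(v_0),$$
so $v_s\to v^*$. Moreover,
$$M''(v_s)^{-1}M'(v_0)=e^sJ(v_s)\in V.$$
Letting $s\to\infty$ yields $M'(v_0)\in M''(v^*)V$.

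Let $C$ be the Euclidean orthogonal complement of $M''(v^*)V$. It is a complement of $V$ because $M''(v^*)\succ0$. For all $c\in C$ and $v_0\in V$,
$$\mathbb E[(c^\top z)e^{v_0^\top z}]=c^\top M'(v_0)=0.$$
Lemma B.1 proves the claim.

The heads of Algorithm 1 are self-reweighting, so their span $V$ always lies in $\mathcal R$. If $V\ne\mathcal R$, then $V$ is not $\Psi$-closed. By the claim, $\{v\in V:J(v)\in V\}$ is the zero set of a nonzero analytic map. This set is null in $V$, and empty if $V=0$. The random head has a density on $V$, so the dimension increases by one almost surely.

After $r$ rounds we have $V=\mathcal R$, and the next round stops the algorithm. This proves Theorem 4.4 and the first part of Theorem 5.1.

**Finite samples.** On any ball, the entries of $e^{v^\top z}z$ and $e^{v^\top z}zz^\top$ are Lipschitz in $v$ with a square-integrable Lipschitz constant. Such classes are Donsker [14, Example 19.7], so their empirical means have uniform error $O_P(n^{-1/2})$. The empirical version of $J$ therefore has the same uniform error on balls. Since $J$ is locally Lipschitz, induction over the $r$ rounds finishes the proof. ∎

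### B.5 Proof for Theorem 4.6

Let $\Psi_i$ be the restriction of $\Psi$ to $\mathcal H_i$. Independence makes $\mathcal H_1$ and $\mathcal H_2$ orthogonal, and gives
$$\nabla\Psi(h_1+h_2)=\nabla\Psi_1(h_1)+\nabla\Psi_2(h_2). \tag{7}$$

**Lemma B.2.** *Let $W_i\subseteq\mathcal H_i$ be $\Psi_i$-closed. Suppose a factor $A$ of $W_1$ is similar to a factor $B$ of $W_2$, and some element of $A$ has nonzero mean. Then $h_{\rm inv}\notin\mathcal R$.*

*Proof.* Write $W_1=A\oplus A'$ and $W_2=B\oplus B'$ with independent summands, and let $\Psi(Ta)=t\Psi(a)$. The spaces
$$V=A'\oplus B'\oplus\{a+Ta:a\in A\},\qquad C=\{tc-Tc:c\in A\}\oplus(W_1\oplus W_2)^\perp$$
are complementary, since $t\ne-1$. For $v=a'+b'+a+Ta$ and $c\in A$, independence gives
$$\frac{\mathbb E[(tc-Tc)e^v]}{\mathbb Ee^v}=\frac{d}{ds}\Big|_{s=0}\big[t\Psi(a+sc)-\Psi(Ta+sTc)\big]=0.$$
The second summand of $C$ also satisfies the condition of Lemma B.1, because $W_1\oplus W_2$ is $\Psi$-closed by (7). Hence $V$ is $\Psi$-closed, and
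$$\mathcal R\cap\mathcal H_1\subseteq V\cap\mathcal H_1=A'.$$

If $h_{\rm inv}\in A'$, its first-order condition gives
$$0=\mathbb E[a\,\ell'(h_{\rm inv})]=\mathbb Ea\cdot\mathbb E\ell'(h_{\rm inv})\qquad\text{for all }a\in A.$$
Since $\ell'<0$, this contradicts the assumption on $A$. ∎

*Step 1: $\mathcal R$ projects onto each $\mathcal R_i$.* By (7), $\mathcal R_1\oplus\mathcal R_2$ is $\Psi$-closed, so it contains $\mathcal R$. Also by (7), the projection of $\mathcal R$ to $\mathcal H_i$ is $\Psi_i$-closed, so it contains $\mathcal R_i$. The projection therefore equals $\mathcal R_i$.

*Step 2: the unseparated part is a graph.* Write $\ominus$ for relative orthogonal complement, and set
$$V_i=\mathcal R\cap\mathcal H_i,\qquad N_i=\mathcal R_i\ominus V_i,\qquad N=\mathcal R\ominus(V_1\oplus V_2).$$
Then $N\subseteq N_1\oplus N_2$. The projection $N\to N_1$ is onto by Step 1, and its kernel is $N\cap V_2=0$. The same holds for $N\to N_2$. Thus
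$$N=\{n+Tn:n\in N_1\}$$
for a linear bijection $T:N_1\to N_2$.

*Step 3: the graph splits into factors.* Let $v=v_1+v_2\in\mathcal R$. By (7), the Hessian of $\Psi$ at $v$ is a self-adjoint operator $H_1(v_1)\oplus H_2(v_2)$. Differentiating $\nabla\Psi(\mathcal R)\subseteq\mathcal R$ shows that it preserves $\mathcal R$. It preserves each $\mathcal H_i$ too, and hence each $V_i$. By self-adjointness it preserves $N$. Consequently $H_i(v_i)$ preserves $N_i$, and
$$TH_1(v_1)=H_2(v_2)T\quad\text{on }N_1.$$
Together with its adjoint, this identity shows that $T^*T$ commutes with $H_1(v_1)$ on $N_1$.

Let $A_1,\ldots,A_m$ be the eigenspaces of $T^*T$, with eigenvalues $t_j>0$, and put $B_j=TA_j$. The $A_j$ are mutually orthogonal and preserved by $H_1(v_1)$. The $B_j$ are mutually orthogonal and preserved by $H_2(v_2)$.

By Step 1, $v_1$ ranges over all of $\mathcal R_1$. So the mixed second derivatives of $\Psi$ between $V_1,A_1,\ldots,A_m$ vanish throughout $\mathcal R_1$. The moment generating function factorizes, and these subspaces are mutually independent. The same argument applies to $\mathcal R_2$.

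*Step 4: paired factors are similar.* Fix $a\in A_j$. The vector $t_ja-Ta$ is orthogonal to $V_1\oplus V_2$. It is also orthogonal to $N$, because
$$\langle t_ja-Ta,\ n+Tn\rangle=\langle t_ja-T^*Ta,\ n\rangle=0.$$
Since $\nabla\Psi(sa+sTa)\in\mathcal R$,
$$\frac d{ds}\big[t_j\Psi(sa)-\Psi(sTa)\big]=\langle\nabla\Psi(sa+sTa),\ t_ja-Ta\rangle=0.$$
Integrating from $0$ to $1$ gives $\Psi(Ta)=t_j\Psi(a)$. This proves (3), with $T_j=T|_{A_j}$.

*Step 5: the equivalences.* Statement 3 forces $m=0$, which gives statement 2. Theorem 4.4 applied to block 1 alone shows $h_{\rm inv}\in\mathcal R_1$, so statement 2 gives statement 1.

Finally, every factor $A$ of $\mathcal R_1$ contains an element with nonzero mean. Otherwise, apply Lemma B.1 to its independent complement $A'$ with $C=A\oplus(\mathcal H_1\ominus\mathcal R_1)$. This would make $A'$ a $\Psi_1$-closed subspace, contradicting the minimality of $\mathcal R_1$. Lemma B.2 with $W_i=\mathcal R_i$ now shows that statement 1 implies statement 3. ∎

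### B.6 Proof for Corollary 4.7

Denote the coordinates by $\zeta_j$, and let $v^*=\sum_jc_j\zeta_j$ minimize $\Psi$. By independence, $c_j\ne0$ exactly when $\mathbb E\zeta_j\ne0$. At the minimizer of $\Psi$ on $\mathcal R$, the gradient both lies in $\mathcal R$ and is orthogonal to it. Hence $v^*\in\mathcal R$.

For $c_j\ne0$, put $\Lambda_j(s)=\Psi(sc_j\zeta_j)$, so that $\Lambda_j(0)=\Lambda_j'(1)=0$. A similarity maps minimizer to minimizer. Thus two coordinates are similar exactly when their functions $\Lambda_j$ are proportional. Equivalently, their functions $\Lambda_j''(s)/\Lambda_j''(0)$ coincide.

For a class $I$, let $S_I=\sum_{j\in I}c_j\zeta_j$. The Hessian of $\Psi$ at $sv^*$ preserves $\mathcal R$. It has $S_I$ as an eigenvector, with eigenvalue $\Lambda_j''(s)/\Lambda_j''(0)$ for any $j\in I$. By analyticity, some $s$ makes these eigenvalues distinct across classes. Applying polynomials in that Hessian to $v^*=\sum_IS_I$ shows that every $S_I$ lies in $\mathcal R$.

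Conversely, choosing any $j(I)\in I$,
$$\nabla\Psi\Big(\sum_Is_IS_I\Big)=\sum_I\frac{\Lambda'_{j(I)}(s_I)}{\Lambda''_{j(I)}(0)}\,S_I.$$
So the span of the $S_I$ is $\Psi$-closed, and it equals $\mathcal R$.

A coordinate is Gaussian exactly when $\Lambda_j''$ is constant. For a bit of strength $a$,
$$\Lambda_j''(s)=\tfrac{a^2}4\operatorname{sech}^2\big(\tfrac a2(1-s)\big).$$
Two such functions are proportional only if the strengths agree. ∎

### B.7 Proof for Theorem 4.8

In the Gaussian case, change coordinates so that they are independent and only one spurious coordinate has nonzero mean. In part 3, the relation gives $2b<a<3b$, since $\sinh b<2\sinh b<\sinh2b$. In every case Corollary 4.7 gives $\mathcal R=\operatorname{span}(u,v)$, where $u=y\lambda_1=h_{\rm inv}$ and $v=y\lambda_2$.

Write $h_k=yf_k$. The Bayes logit is linear, so $h_1=u+v$. Let $D=\{h_1\le0\}$.

**When FeAT continues.** The value in round two is below $\log2$ exactly when some $h$ satisfies
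$$\mathbb Eh>0\quad\text{and}\quad\mathbb E[h\mid D]>0. \tag{8}$$
Sufficiency follows by taking a small multiple of $h$. Conversely, if the value is below $\log2$, Jensen's inequality shows that $h_2$ satisfies (8), and $h_2\in\mathcal R$ by Theorem 4.4.

Define $q(h)=\mathbb E[h\mid D]/\mathbb Eh$. The means of $u$ and $v$ are positive, and $\mathbb E[h_1\mid D]<0$. There are two cases.

- If $q(u)=q(v)$, their common value is negative. Then (8) is impossible on $\mathcal R$, and FeAT halts.
- If $q(u)\ne q(v)$, the two functionals in (8) are linearly independent on $\mathcal R$, so FeAT continues. No multiple of $h_1$ satisfies (8), so $h_1$ and $h_2$ span $\mathcal R$.

**A formula for bits.** Suppose $h_1=a\epsilon+S$, where $\epsilon$ is the sign of a bit of strength $a$, $S$ is independent of $\epsilon$, and $P(|S|=a)=0$. Then
$$\mathbb E\epsilon=\tanh(a/2),\qquad \operatorname{Cov}(\epsilon,\mathbf 1_D)=-\frac{P(|S|<a)}{2\cosh^2(a/2)}.$$
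Therefore
$$P(D)\,(1-q(\epsilon))=\frac{P(|S|<a)}{\sinh a}. \tag{9}$$

**Part 1.** For two unequal bits, $D$ is the event that the stronger bit is wrong. So $q$ is negative for that bit and equals $1$ for the other.

In the Gaussian case, $v\sim\mathcal N(\tau/2,\tau)$ for some $\tau>0$. Its density is $g(t)=e^{t/2}g_0(t)$, where $g_0$ is even and strictly decreasing on $[0,\infty)$. By (9),
$$P(D)(1-q(u))=\frac{\int_{-a}^ae^{t/2}g_0(t)\,dt}{\sinh a}>\frac{4\sinh(a/2)\,g_0(a)}{\sinh a}=\frac{2g_0(a)}{\cosh(a/2)}.$$
For the Gaussian, $\mathbb E[(v-\tau/2)\mathbf 1_{v\le c}]=-\tau g(c)$. Conditioning on the bit gives
$$P(D)(1-q(v))=2\,\frac{e^{a/2}g(-a)+e^{-a/2}g(a)}{2\cosh(a/2)}=\frac{2g_0(a)}{\cosh(a/2)}.$$
Hence $q(u)<q(v)$ for all $a$ and $\tau$.

**Part 2.** Since $q(u)<q(v)$ and $\mathbb E[h_1\mid D]<0$, we have $q(u)<0$. By (8),
$$0<\mathbb E[h_2\mid D]-q(u)\,\mathbb Eh_2=c_v\,(q(v)-q(u))\,\mathbb Ev,$$
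so $c_v>0$. Next,
$$(c_u-c_v)\,\mathbb E[u\mid D]=\mathbb E[h_2\mid D]-c_v\,\mathbb E[h_1\mid D]>0.$$
As $\mathbb E[u\mid D]<0$, this gives $c_u<c_v$.

**Part 3.** Let $p=e^b/(1+e^b)$. For the invariant bit, the event in (9) is that the three spurious signs are not all equal. Its probability is $3p(1-p)$.

For a spurious bit, the corresponding event is that both other spurious signs oppose the invariant sign. Its probability is
$$\frac{e^{a/2}(1-p)^2+e^{-a/2}p^2}{2\cosh(a/2)}=p(1-p)\,\frac{\cosh(a/2-b)}{\cosh(a/2)}.$$
By (9), $q(u)=q(v)$ is therefore equivalent to
$$3\sinh b=2\sinh(a/2)\cosh(a/2-b)=\sinh(a-b)+\sinh b.$$
This is the assumed relation, so FeAT halts. ∎

### B.8 Proofs for Corollaries 6.1 and 6.2

*Corollary 6.1.* Let $M_1(s)=pe^s+(1-p)e^{-s}$ be the moment generating function of $z_1$. A common factor would give a nonzero $h\in\mathcal H_2$ whose moment generating function satisfies $M_h=M_1^t$ on $\mathbb R$.

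Both $M_h$ and $M_1$ are entire, so $M_h'/M_h=tM_1'/M_1$ as meromorphic functions. The function $M_1$ has a simple complex zero, and comparing residues there shows that $t$ is an integer. Thus $h$ is distributed as a finite sum of signs, which contradicts the density assumption. Theorem 4.6 completes the proof. ∎

*Corollary 6.2.* After a linear change of coordinates, $\Sigma=I$.

Suppose $0$ is not in the affine hull. Then some $w$ has $w^\top\mu_e=1$ for all $e$. The margin $w^\top z_2$ is Gaussian with mean one, and is independent of the components of $z_2$ orthogonal to $w$. It therefore spans a factor of $\mathcal H_2$. Any element of $\mathcal H_1$ with nonzero mean spans a Gaussian factor of $\mathcal H_1$. These two factors are similar by B.6, so Lemma B.2 with $W_i=\mathcal H_i$ shows that $f_{\rm inv}$ is not reachable.

Now suppose $0$ is in the affine hull, and let
$$W=\{w^\top z_2:w\in\operatorname{span}(\mu_1,\ldots,\mu_E)\}.$$
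The orthogonal directions are independent centered noise, so $\mathcal R_2\subseteq W$ by Lemma B.1.

For nonzero $w$ in this span, $w^\top\mu_e$ is not constant in $e$. Indeed, the affine hull condition would make the constant zero, forcing $w=0$. The cumulant generating function of $w^\top\mu_e$, with $e$ random, is then strictly convex and grows at most linearly. It is not a polynomial of degree at most two, so $w^\top z_2$ is not Gaussian.

Every factor of $\mathcal R_1$ is Gaussian, and similarity preserves Gaussianity. Hence there is no common factor, and $f_{\rm inv}$ is reachable by Theorem 4.6. ∎
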